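# A surprise bound for the *a priori* traveling salesman problem with correlated customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *a priori* traveling salesman problem, one fixes a master tour through $n$ points, and then shortcuts it to a random set of active points. A constant performance guarantee is known when the points are active independently. For an arbitrary distribution, the known guarantee is $O(\log n)$. We prove one theorem that contains both of these, up to constant factors, for instances with a depot that is always active.

Call an edge of the minimum spanning tree of the active set *surprising* if a second, independent active set is unlikely to come as close to the edge's tail as its head does. The surprise is the logarithm of the inverse of this probability, capped at $\log n$. Given only samples from an arbitrary distribution, our randomized polynomial-time algorithm finds a master tour whose expected cost is $O(1+\bar\sigma)$ times that of re-optimizing, where $\bar\sigma$ is the length-weighted mean surprise. In particular, the guarantee is $O(\log 2\kappa)$ if each pair of points is at most $\kappa$ times as likely to be active together as under independence. It is $O(\log (2/p))$, under any correlations, if each point is active with probability at least $p$.

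We also obtain a guarantee that involves no distribution. Given $\rho\ge2$, we construct a random master tour with expected ratio $O(\log\rho)$ on *every* set that contains the depot and whose minimum spanning tree has at least a $1/\rho$ fraction of the length of the one for all points. Relative to re-optimization, each of these bounds has the best possible order of growth.

## 1 Introduction

Many approximation algorithms for stochastic network design depend on the independence of the demands. Real demands are correlated, by the weather, the day of the week, or shared supply chains. Once independence is dropped, the usual recourse is an algorithm designed for the worst case, which makes no use of the distribution. This paper asks which property of a distribution makes it possible to plan well in advance.

We study this question for the *a priori traveling salesman problem*. The input is a set $N$ of $n$ points in a metric space, and a distribution $\Pi$ over active sets $A\subseteq N$. We assume throughout that one point, the *depot*, belongs to every active set. A solution is a master tour $\tau$ of $N$. When $A$ is revealed, its points are visited in the order given by $\tau$, and we wish to minimize the expected length traveled. We compare this with *re-optimization*, the expected length of a shortest tour of $A$. Any guarantee relative to re-optimization also holds relative to the best master tour.

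The problem goes back to Jaillet [1] and to Bertsimas, Jaillet, and Odoni [2]. For independent activation, Shmoys and Talwar [3] gave a randomized 4-approximation algorithm that uses a single sample from $\Pi$. Garg, Gupta, Leonardi, and Sankowski [4] obtained a constant independently, and Blauth, Neuwohner, Puhlmann, and Vygen [5] improved the ratio to 3.1. Shmoys and Talwar point out that their guarantee does not survive correlations. They ask about the *black box* model, in which $\Pi$ is arbitrary and can only be sampled.

We give a guarantee for every distribution in that model. Direct a minimum spanning tree of $A$ towards the depot, and let $\ell_A(v)$ be the length of the arc that leaves $v$. For an independent sample $A'$, define the *surprise* of this arc as

$$\sigma_A(v)=\min\Big\{\log n,\ \log\frac{1}{\Pr_{A'}[\,A'\text{ has a point within distance }\ell_A(v)\text{ of }v\,]}\Big\}.$$

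We compute a master tour of expected cost

$$O\Big(E_A\Big[\sum_{v}\ell_A(v)\,(1+\sigma_A(v))\Big]\Big) \tag{1}$$

(Theorem 10). Independence is one way to make the mean surprise constant. Pairwise independence and pairwise negative correlation are others. More generally, if $\Pr[u,v\in A]\le\kappa\Pr[u\in A]\Pr[v\in A]$ for all distinct $u,v$, then the guarantee is $O(\log 2\kappa)$. If the points are independent given a hidden "type of day", and the types have comparable expected costs, then the guarantee is $O(1+H)$, where $H$ is the entropy of the type. The algorithm is not told any of these parameters.

The best previous guarantee for general distributions is the $O(\log n)$ bound of Schalekamp and Shmoys [6]. It uses the tree embedding of Fakcharoenphol, Rao, and Talwar [7], and ignores $\Pi$. Van Ee, van Iersel, Janssen, and Sitters [8] obtained constants for three kinds of explicit scenario lists: a fixed number of scenarios, nested scenarios, and scenarios that omit few points. For demands drawn from a Markov random field of weighted degree $\Delta$, Gao, Gergatsouli, Patton, and Singla [9] gave an $O(\Delta)$-competitive *online* Steiner tree algorithm, which sees the earlier demands before it connects a new one. When the activation indicators form such a field, (1) gives the ratio $O(1+\Delta)$ with a solution fixed entirely in advance.

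In the *universal* TSP there is no distribution, and the tour must be good for every set. For random tours the right ratio is $\Theta(\log n)$. The lower bound is due to Gorodezky, Kleinberg, Shmoys, and Spencer [10] and to Bhalgat, Chakrabarty, and Khanna [11]. We show that the number of points can be replaced by a ratio of lengths. For any given $\rho\ge2$, we construct a random tour whose expected length on each set $A$ containing the depot is

$$O\big(MST(A)\log\rho+MST(N)/\rho\big)$$

(Theorem 13). For sets with $MST(A)\ge MST(N)/\rho$, the earlier choices were a short tour of $N$, with ratio $O(\rho)$, and a tree embedding, with ratio $O(\log n)$. The lower bound of [11] implies that our dependence on the surprise, on $\kappa$, and on $\rho$ is optimal relative to re-optimization (Theorem 14).

The closest bound in form to (1) is the scaling distortion of Abraham, Bartal, and Neiman [12], in which an edge pays the logarithm of the inverse *fraction of the points* that lie near it. A hitting probability can be far larger than this fraction. If $n$ equally spaced points on a line are always active, then the surprise is zero, while a hierarchical decomposition pays for the whole line at each of $\log n$ distance scales. The main difficulty is to avoid paying separately for the scales at which the hitting probability does not grow.

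Our algorithm sends each point towards the depot through increasing scales, using three kinds of steps.

- Where few tree edges are expected nearby, it uses a random partition in the style of Calinescu, Karloff, and Rabani [13], analyzed as in [7, 14].
- Where many are expected and the hitting probability grows, it moves to a fixed hub.
- Where the hitting probability stays level over a range of scales, it crosses the entire range along one shared path.

The shared paths generalize the backbone of [3]. We build them with the filtering and moat arguments known from connected facility location and Steiner trees [15, 16]. The universal result then follows by a use of the ellipsoid method in the manner of Carr and Vempala [17].

## 2 The approximation algorithm

### 2.1 Preliminaries

Let $c$ be a metric on $N$, where $n\ge 2$, scaled so that distinct points are at distance at least 1. Let $o$ be the depot, and let $B(x,t)=\{u:c(x,u)\le t\}$. Every active set contains $o$. We write $\tau_A$ for the tour $\tau$ shortcut to $A$, and $MST(A)$ and $TSP(A)$ for the lengths of a minimum spanning tree and a shortest tour of $A$. Ties are broken in a fixed way. Logarithms are to base 2, and all hidden constants are absolute.

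Let $OPT=\min_\tau E_A[c(\tau_A)]$ and $Q=E_A[MST(A)]$; we may assume that $Q>0$. Define $\Psi$ and the *mean surprise* $\bar\sigma$ by

$$\Psi=E_A\Big[\sum_{v\in A-o}\ell_A(v)(1+\sigma_A(v))\Big]=(1+\bar\sigma)\,Q .$$

**Fact 1** $Q\le E_A[TSP(A)]\le OPT$.

The algorithm works with a summary of the distribution. A *profile* $P=(q,h)$ gives a value $q_{uw}\in[0,1]$ to each arc $uw$ with $u\ne o$ and $u\neq w$, and a value $h(B)\in[0,1]$ to each of the at most $n^2$ balls $B$. We require that $h$ be monotone under inclusion, that $h(B)=1$ when $o\in B$, and that

$$\sum_{u\in U,\ w\notin U}q_{uw}\ \ge\ h(B)\qquad\text{whenever }B\subseteq U\subseteq N-o. \tag{2}$$

The profiles form a polytope $\mathcal P$, over which we can separate by minimum cut computations. We abbreviate $h(B(x,t))$ to $h(x,t)$, and put $c(q)=\sum_{uw}q_{uw}c(u,w)$.

Any spanning tree $F$ of an active set $A$, directed towards $o$, has a profile $P^F=(q^F,h^F)$. Here $q^F$ indicates the arcs of $F$, and $h^F(B)$ indicates whether $A$ meets $B$. A random tree therefore has the profile $E[P^F]$, in which $h$ gives the hitting probabilities.

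For the rest of this subsection and the next, fix a profile that is *positive*, meaning that $h(B)>0$ for every ball. The *level* $L(x,t)$ is 0 if $o\in B(x,t)$. Otherwise it is the integer $j\ge1$ with $2^{-j}<h(x,t)\le2^{1-j}$. Enlarging a ball cannot raise its level, and in all cases

$$2^{-L(x,t)}\le h(x,t)\le 2^{1-L(x,t)} .$$

The counterpart of $\Psi$ for a profile is

$$\Phi=\Phi(P)=\sum_{uw}q_{uw}\,c(u,w)\,\big(1+L(u,c(u,w))\big).$$

We measure the amount of tree in a set $U$, as seen at scale $t$, by

$$\mu_t(U)=\sum_{u\in U}\sum_w q_{uw}\min\{c(u,w),t\}.$$

**Fact 2** *If $o\notin B(x,2t)$, then $\mu_t(B(x,2t))\ge t\,h(x,t)$.*

*Proof.* Integrate (2) for $U=B(x,t')$ over $t'\in[t,2t]$. An arc $uw$ leaves $U$ only if $u\in B(x,2t)$, and only for $t'$ in an interval of length at most $\min\{c(u,w),t\}$. ∎

The *scales* are the numbers $1,20,20^2,\dots$, and sums over $r$, $s$, or $R$ range over scales. Define the growth at $u$ and the budget for scale $r$ by

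$$\gamma_r(u)=L(u,r)-L(u,20^5r),\qquad \nu_r=\sum_{uw}q_{uw}\min\{r,\ c(u,w)\gamma_r(u)\}.$$

**Fact 3** $\sum_r\nu_r\le5\Phi$. *Moreover, if $\gamma_r(u)\ge1$ for all $u\in U$, then $\mu_r(U)\le\nu_r$.*

*Proof.* Consider an arc $uw$ of length $\ell$. The scales $r<\ell$ sum to at most $2\ell$. Over the other scales, $\sum_r\gamma_r(u)$ telescopes to at most $5L(u,\ell)$. The second claim holds term by term. ∎

### 2.2 Special Case: a known profile

We shall build a rooted tree whose leaves are the points of $N-o$, and visit the leaves in depth-first order. At each scale $r$, a point $x$ receives the first of the following names that applies:

- *final*, if $c(x,o)\le20r$;
- *thin*, if $\mu_r(B(x,8r))<\frac r2\,h(x,20r)$;
- *busy*, if $L(x,20r)>L(x,20^4r)$;
- *quiet*, in all other cases.

After polynomially many scales, every point is final. We prepare one device for each of the other three kinds of point.

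**Hubs.** Let $H_r$ be a maximal set of points that are busy at scale $r$ and are at pairwise distances greater than $16r$. For $y\in H_r$, we call $(y,r)$ a *hub*, and $B(y,8r)$ its *core*. Since $y$ is not thin,

$$r\,h(y,20r)\le2\mu_r(B(y,8r)). \tag{3}$$

The cores of one scale are disjoint. Each point $u$ in the core of $(y,r)$ has $\gamma_r(u)\ge1$, because

$$L(u,r)\ge L(y,20r)>L(y,20^4r)\ge L(u,20^5r).$$

Hence, by Fact 3,

$$\sum_{y\in H_r}r\,h(y,20r)\le2\nu_r. \tag{4}$$

**Random partitions.** Independently for each scale $r$, choose $\theta$ uniformly in $[3r,4r]$, and give each point $u$ an independent exponential clock of rate $\mu_r(\{u\})$. Let $f_r(x)$ be the point of $B(x,\theta)$ whose clock rings first. If all the rates in this ball are zero, let $f_r(x)=x$. Let $Z_r$ be the set of points within distance $3r$ of a point that is thin at scale $r$.

**Lemma 4** *Let $u\in Z_r$. Then $\gamma_r(u)\ge1$, and for every $t\ge0$,*

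$$\Pr[f_r\text{ is not constant on }B(u,t)]\le 2t\,\gamma_r(u)/r .$$

*Proof.* Let $x$ be a thin point within distance $3r$ of $u$, and write $m(t)=\mu_r(B(u,t))$. Since $c(u,o)>17r$, Fact 2 gives $m(2r)\ge r\,h(u,r)$. On the other hand,

$$m(5r)\le\mu_r(B(x,8r))<\tfrac r2\,h(x,20r)\le\tfrac r2\,h(u,20^5r).$$

Thus $1\le m(5r)/m(2r)<2^{\gamma_r(u)}$, and so the integer $\gamma_r(u)$ is at least 1. This also settles the case $t>r$.

Let $t\le r$. If the first clock to ring in $B(u,\theta+t)$ lies in $B(u,\theta-t)$, then $f_r$ is constant on $B(u,t)$. Given $\theta$, this fails with probability

$$1-\frac{m(\theta-t)}{m(\theta+t)}\le\ln m(\theta+t)-\ln m(\theta-t).$$

The average of the right side over $\theta$ is

$$\frac1r\Big(\int_{4r-t}^{4r+t}\ln m-\int_{3r-t}^{3r+t}\ln m\Big)\le\frac{2t}{r}\ln\frac{m(5r)}{m(2r)}\le \frac{2t}{r}\gamma_r(u).\qquad∎$$

**Lanes.** For $j\ge0$, let $a_j(x)$ be the least $t\ge0$ with $L(x,t)\le j$. For $j\ge1$, let $b_j(x)=a_{j-1}(x)$. The balls about $x$ of level $j$ are thus those with radii in $[a_j(x),b_j(x))$. Both functions are 1-Lipschitz in $x$, and $b_j(x)\le c(x,o)$. The points at which level $j$ persists over a long range of radii form the set

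$$X_j=\{x:\ b_j(x)>8000\,a_j(x)\}.$$

This set is empty when $j$ exceeds the largest level.

Scan $X_j$ in nondecreasing order of $a_j$, and keep $x$ unless a point already kept lies within distance $4a_j(x)$. Let $Y_j$ be the set of points kept. The balls $B(y,2a_j(y))$, for $y\in Y_j$, are disjoint. Each $x\in X_j$ has a point $\pi_j(x)\in Y_j$ within distance $4a_j(x)$.

**Lemma 5** *In polynomial time, each $Y_j$ can be partitioned into paths, called* lanes*, each with one end designated as its* head*, such that a lane of $Y_j$ with head $y_0$ has length less than $b_j(y_0)/800$, and*

$$\sum_{j\ge 1}2^{-j}\sum_{\text{heads }y_0\in Y_j}b_j(y_0)=O(\Phi).$$

*Proof.* Let

$$U_j=\bigcup_{y\in Y_j}B(y,b_j(y)/8),\qquad S_j=\sum_{u\in U_j}\sum_wq_{uw}\min\{c(u,w),b_j(u)\}.$$

We first show that $\sum_jS_j\le2\Phi$. If $u\in B(y,b_j(y)/8)$ with $y\in Y_j$, then $b_j(u)\ge\frac78b_j(y)$ and $a_j(u)\le(\frac18+\frac1{8000})b_j(y)$. Hence $b_{j'}(u)\le a_j(u)\le b_j(u)/2$ for all $j'>j$. Now fix an arc $uw$ of length $\ell$. Each index $j\le L(u,\ell)$ contributes at most $\ell$ to the coefficient of $q_{uw}$. The larger indices have $b_j(u)\le\ell$, so those with $u\in U_j$ contribute a geometric series with sum at most $2\ell$. This proves the claim.

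Now fix $j$, and drop it from $a$, $b$, and $Y$. Put $\beta=b/800$ and

$$c'(x,y)=\min\{c(x,y),\ \beta(x)+\beta(y)\}.$$

Since $\beta$ is nonnegative and 1-Lipschitz, $c'$ satisfies the triangle inequality. Also $c'(x,o)=\beta(x)$. Let $M'$ be the length of a minimum spanning tree of $Y+o$ under $c'$. We claim that

$$M'\le2^{j+2}S_j. \tag{5}$$

For $t>0$, join the pairs in $Y+o$ at $c'$-distance at most $t$, and let $k(t)$ be the number of components that miss $o$. By Kruskal's algorithm, $M'=\int_0^\infty k(t)\,dt$. The *moat* of such a component is the union of the balls $B(y,t/2)$ about its points. All of these points have $\beta(y)>t$. Thus the moats at time $t$ avoid $o$, and they are disjoint.

Components in which every point has $a(y)>t/2$ contribute at most $2\sum_{y\in Y}a(y)$ to the integral. The balls $B(y,2a(y))$ are disjoint, lie in $U_j$, and avoid $o$. Moreover, $a(y)\le b(u)$ for each $u\in B(y,2a(y))$, and $h(y,a(y))\ge2^{-j}$. Fact 2 therefore gives $\sum_ya(y)\le2^jS_j$.

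The moat of every other component contains a ball $B(y,a(y))$. By (2), the arcs leaving it have total $q$-value at least $2^{-j}$. Suppose that $uw$ leaves a moat at time $t$, with $u\in B(y,t/2)$. Then $u\in U_j$ and $t<\beta(y)\le b(u)$. The point $y^*$ of $Y$ nearest to $u$ is within distance $t$ of $y$, so it lies in the same component. Consequently

$$c(u,y^*)\le t/2<c(w,y^*)\le c(u,y^*)+c(u,w).$$

The times at which $uw$ leaves a moat thus have measure at most $2\min\{c(u,w),b(u)\}$. These components contribute at most $2^{j+1}S_j$, and (5) follows.

Double the spanning tree and shortcut it, to get a cycle through $Y+o$ of $c'$-length at most $2M'$. Follow this cycle from $o$. Make the first unassigned point $y_0$ the head of a lane, and append the points that follow for as long as the $c'$-length of the lane stays below $\beta(y_0)$. Repeat until $Y$ is exhausted. The depot is never appended, since $c'(y_0,o)=\beta(y_0)$.

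Every edge $yy'$ of a lane has $c'(y,y')=c(y,y')$. Otherwise the $c'$-length of the lane would be at least $c'(y_0,y)+\beta(y)\ge\beta(y_0)$. This gives the bound on the length of a lane. Finally, a lane together with the next edge of the cycle has $c'$-length at least $\beta(y_0)$. Hence $\sum_{y_0}b(y_0)\le1600M'\le6400\cdot2^jS_j$, and summing over $j$ completes the proof. ∎

For a head $y_0\in Y_j$, let $R_j(y_0)$ be the integer power $R$ of 20 with $20R<b_j(y_0)\le400R$.

**The tree.** Each point $v\ne o$ travels to the depot. Its *state* $(x,z,r)$ consists of a position $x$, an *anchor* $z$, and a scale $r$. It starts in the state $(v,v,1)$, and repeatedly applies the first rule that fits.

1. If $x$ is final at scale $r$, move to $o$ and stop.
2. If $x$ is within distance $16r$ of $H_r$, move to the nearest $y\in H_r$. Record the label $(\mathrm{hub},y,r)$, and enter the state $(y,y,20r)$.
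3. If $x$ is thin at scale $r$, move to $f_r(z)$. Record the label $(\mathrm{thin},f_r(z),r)$, and enter the state $(f_r(z),z,20r)$.
4. Otherwise, let $j=L(x,20r)$. Move to $\pi_j(x)$, and then along its lane to the head $y_0$. Record the label $(\mathrm{lane},y,j)$ at each point $y$ on the way, including $\pi_j(x)$ and $y_0$. Enter the state $(y_0,y_0,R_j(y_0))$.

The choice of rule depends only on the position and the scale. Rule 3 is the only one that reads the anchor, and rules 2 and 4 reset it.

**Lemma 6** *Rule 4 is well defined, increases the scale, and is always followed by rule 2. Every state $(x,z,r)$ of $v$ satisfies $c(v,x)\le r$ and $c(v,z)\le r$.*

*Proof.* Suppose that rule 4 is reached. A busy point is within distance $16r$ of $H_r$, so $x$ is quiet. Hence $j\ge1$, $a_j(x)\le20r$, and $b_j(x)>20^4r$. It follows that $x\in X_j$ and $c(x,\pi_j(x))\le80r$. By the Lipschitz property,

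$$b_j(y_0)\ge b_j(x)-80r-b_j(y_0)/800 .$$

Thus $b_j(y_0)>159000r$, and $R=R_j(y_0)$ is a scale with $R\ge400r$.

Since $y_0\in X_j$, we have $a_j(y_0)<R$, and so $L(y_0,R)=L(y_0,20R)=j$. Therefore $y_0$ is not final at scale $R$. It is not thin, because Fact 2 gives

$$\mu_R(B(y_0,8R))\ge R\,2^{-j}\ge\tfrac R2\,h(y_0,20R).$$

As $L(y_0,20^4R)<j$, it is busy, and rule 2 applies next.

The distance bounds follow by induction. The new position is within $17r$ of $v$ after rule 2, within $5r$ after rule 3, and within $81r+R/2\le R$ after rule 4. ∎

The *word* of $v$ consists of $v$, then its recorded labels, and then $o$. The nodes of our tree $T$ are the distinct nonempty suffixes of these words. The parent of a node is obtained by deleting its first entry, and the root is $o$. A node is located at the point named in its first entry, and an edge is as long as the distance between the locations of its ends. A hub label or a lane label determines the rest of the word, so it begins at most one node. A thin label may begin many.

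Let $\tau$ visit $o$ and then the leaves of $T$ in depth-first order. Let $T_A$ be the union of the paths from the leaves in $A$ to the root. By the triangle inequality, $c(\tau_A)$ is at most twice the length of $T_A$.

The first move from a state of scale $r$ has length at most $80r$. Hence the edge above a leaf has length at most 80, and the edge above a hub or thin node of scale $r$ has length at most $1600r$. The edges above the nodes of one lane have total length at most $b_j(y_0)/800+16R_j(y_0)\le b_j(y_0)$.

It remains to count the thin nodes of $T_A$. Say that a hub $(z,s)$ *survives to* a scale $R>s$ if the journey from the state $(z,z,20s)$ uses rule 3 at all of the scales $20s,\dots,R$. Let $G_R$ be the set of hubs $(z,s)$ that survive to $R$ and for which $f_R$ is not constant on $B(z,20s)$. For a spanning tree $F$ of $A$, directed towards $o$, put

$$m_R^F=\sum_{\substack{uw:\ u\in Z_R\\ f_R(u)\ne f_R(w)}}q^F_{uw}+\sum_{(z,s)\in G_R}h^F(z,20s). \tag{6}$$

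Let $\mu^F_r$ be defined like $\mu_r$, with $q^F$ in place of $q$.

**Lemma 7** *The number of thin nodes of scale $r$ in $T_A$ is at most $\mu_r^F(Z_r)/r+\sum_{R\ge r}m^F_R$.*

*Proof.* For each such node, choose a point $v\in A$ whose word has it as a suffix. Let $z$ be the anchor of $v$ at scale $r$. The *run* of the node is the maximal sequence of consecutive scales $r,20r,\dots$ at which $v$ uses rule 3.

First consider the nodes for which $f_R(z)\ne f_R(v)$ at some scale $R$ of the run. Then $z\ne v$, and by Lemma 6 the anchor was set by rule 2, at a hub $(z,s)$ with $c(v,z)\le17s$. This hub lies in $G_R$, has $h^F(z,20s)=1$, and determines the node. The second sum in (6), over all $R\ge r$, therefore accounts for these nodes.

For the remaining nodes, $f_R(z)=f_R(v)$ throughout the run. Let $d(u)$ be the length of the path from $u$ to $o$ in $F$, and choose $\xi$ uniformly in $[0,r)$. Mark an arc $uw$ of $F$ if

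- (a) the interval $(d(w),d(u)]$ meets $\xi+r\mathbb Z$, or
- (b) for some $R\ge r$, we have $u\in Z_R$ and $f_R(u)\ne f_R(w)$.

Walk from $v$ towards $o$ in $F$, and stop at the tail $u$ of the first marked arc. By (a), the walk has length less than $r$, and such an arc exists because $c(v,o)>19r$. For each scale $R$ of the run, $v$ is within distance $R$ of a thin position, so the entire walk lies in $Z_R$. By (b), $f_R(u)=f_R(v)=f_R(z)$ throughout the run.

It follows that $u$ determines the node. The first label is $(\mathrm{thin},f_r(u),r)$. The position and scale determine which rule comes next. If it is rule 3 at scale $R$, then the next position is $f_R(u)$. If it is any other rule, then the rest of the word does not depend on the anchor.

So these nodes are no more numerous than the marked arcs with tails in $Z_r$. The first sum in (6) accounts for the arcs marked by (b). The expected number marked by (a) is $\mu_r^F(Z_r)/r$. The number of nodes does not depend on $\xi$, and the lemma follows. ∎

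Let $m_R$ be the expression (6) with the given profile $(q,h)$ in place of $(q^F,h^F)$.

**Lemma 8** $R\cdot E[m_R]\le114\,\nu_R$.

*Proof.* By Lemma 4, the first sum contributes at most

$$\sum_{uw} q_{uw}\min\{R,\,2c(u,w)\gamma_R(u)\}\le2\nu_R .$$

For the second sum, condition on the maps $f_s$ with $s<R$. This fixes the hubs that survive to $R$, and leaves the distribution of $f_R$ unchanged.

We claim that the cores of these hubs are disjoint, even across scales. Suppose that $(z,s)$ and $(z',s')$ both survive to $R$, with $s<s'$. At scale $s'$, the journey from the first hub has a position $x$ equal to $z$ or to $f_{s'/20}(z)$, so $c(x,z)\le s'/5$. Rule 2 did not apply there, so $c(x,z')>16s'$. Hence $c(z,z')>15s'>8s+8s'$, as claimed.

Let $(z,s)$ survive to $R$. Its position at scale $R$ is thin and within distance $R/5$ of $z$, so its core lies in $Z_R$. For every $u$ in the core, $B(z,20s)\subseteq B(u,28s)$. Lemma 4 then gives

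$$R\cdot\Pr[(z,s)\in G_R]\le\min\{R,\ 56s\,\gamma_R(u)\}.$$

Combining this with (3), we obtain

$$\begin{aligned}R\cdot\Pr[(z,s)\in G_R]\;h(z,20s)&\le\frac2s\sum_{u\in B(z,8s)}\sum_wq_{uw}\min\{c(u,w),s\}\min\{R,\,56s\,\gamma_R(u)\}\\&\le112\sum_{u\in B(z,8s)}\sum_wq_{uw}\min\{R,\ c(u,w)\gamma_R(u)\}.\end{aligned}$$

Since the cores are disjoint, these bounds sum to at most $112\nu_R$. ∎

We can now add up the length of $T_A$. It has $|A|-1\le c(q^F)$ leaves. By Lemma 6, it contains the node of a hub $(y,r)$ only if $A$ meets $B(y,20r)$. It uses a lane with head $y_0\in Y_j$ only if $A$ meets $B(y_0,R_j(y_0))$. Thus Lemma 7 gives $c(\tau_A)\le W(P^F)$, where

$$\begin{aligned}\tfrac12W(P^F)={}&80\,c(q^F)+1600\sum_r\sum_{y\in H_r}r\,h^F(y,20r)+\sum_j\sum_{\text{heads }y_0\in Y_j}b_j(y_0)\,h^F(y_0,R_j(y_0))\\&+1600\sum_r\big(\mu_r^F(Z_r)+2r\,m_r^F\big).\end{aligned}$$

This is a linear function of $P^F$. Its coefficients are nonnegative, and do not depend on $A$ or $F$.

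Evaluate $W$ at the given profile $P$. The first term is at most $80\Phi$. The second is $O(\Phi)$ by (4) and Fact 3. The third is $O(\Phi)$ by Lemma 5, because $R_j(y_0)<b_j(y_0)$ implies $h(y_0,R_j(y_0))\le2^{1-j}$. The fourth has expectation $O(\Phi)$ by Lemmas 4 and 8 and Fact 3. We summarize as follows.

**Proposition 9** *There is an absolute constant $C$ and a randomized polynomial-time algorithm that, given a positive profile $P$, computes a tour $\tau$ and a linear function $W$ with nonnegative coefficients such that*

1. *$c(\tau_A)\le W(P^F)$ for every set $A\ni o$ and every spanning tree $F$ of $A$, and*
2. *$E[W(P)]\le C\,\Phi(P)$.*

### 2.3 General Case: a black box

Now suppose that we can only sample from $\Pi$. A rare active set with distant points may dominate the expected cost, and yet appear in none of our samples. We therefore estimate the profile only near the depot. Farther out, short arcs have the maximum surprise, and we can afford to ignore the distribution.

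For the latter part we use the theorem of [7]. For a metric on at most $n$ points, one can sample in polynomial time a tree containing those points in which no distance shrinks, each distance grows by an expected factor of $O(\log n)$, and the diameter grows by at most a constant factor.

Every tour satisfies $c(\tau_A)\le2n\cdot MST(A)$. Hence sampling failures of total probability $O(1/n)$ add only $O(Q)$ to the expected cost, and we may disregard them.

**Choosing a radius.** Let $\mathrm{rad}(A)=\max_{v\in A}c(v,o)$, and let $D$ be the largest value of $\mathrm{rad}$ among $n^2$ samples. Then

$$\Pr_A[\mathrm{rad}(A)>D]\le1/n\qquad\text{and}\qquad\Pr_A[\mathrm{rad}(A)\ge D]\ge n^{-3}. \tag{7}$$

Indeed, the first inequality fails with probability at most $(1-1/n)^{n^2}\le 1/n$, and the second with probability at most $n^2\cdot n^{-3}$. The second inequality implies $D\le n^3Q$.

Choose $\zeta$ uniformly in $[0,1)$, and divide $N-o$ into the *rings* $\{v:2^{i+\zeta}\le c(v,o)<2^{i+1+\zeta}\}$, for $i\in\mathbb Z$. A ring is *far* if $2^{i+\zeta}>2D$. Let $N_0$ consist of $o$ and all the other rings, so that $N_0\subseteq B(o,4D)$.

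Call an arc $uw$ of the minimum spanning tree of $A$ *broken* unless its ends lie in the same ring. We have

$$\Pr_\zeta[uw\text{ is broken}]\cdot c(u,o)=O(c(u,w)). \tag{8}$$

This is clear if $c(u,w)\ge c(u,o)/2$. Otherwise the probability is at most $|\log(c(u,o)/c(w,o))|=O(c(u,w)/c(u,o))$.

We compute one order for $N_0$ and one for each far ring, and concatenate them. The cost on $A$ is at most the total cost of serving each part by its own trip from the depot.

**The far rings.** Embed each far ring in a random tree as above, and order it by a depth-first traversal. Suppose that $A$ meets the ring. The unbroken arcs divide the active points of the ring into components, each of which contains the tail $u$ of a broken arc. We charge $O(c(u,o))$ to this arc, for joining its component to the others in the random tree and for the trip from the depot. By (8), these charges total $O(Q)$ in expectation.

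An unbroken arc $uw$ has expected length $O(\min\{c(u,w)\log n,\ c(u,o)\})$ in the random tree. This is $O(c(u,w))$ if $c(u,w)\ge c(u,o)/2$. Otherwise, all points of $B(u,c(u,w))$ are farther than $D$ from the depot, and $\sigma_A(u)=\log n$ by (7). The far rings therefore cost $O(\Psi)$ in expectation.

**The near points.** Let $F_A$ be the spanning tree of $A\cap N_0$ obtained by taking the minimum spanning tree arcs with tails in $N_0$, and redirecting the broken ones to $o$. Let $P=(q,h)=E_A[P^{F_A}]$, a profile on the metric space $N_0$.

Let $\hat P$ be the average of $P^{F_A}$ over polynomially many fresh samples, and put $\eta=n^{-6}$. A tour of a subset of $N_0$ has length at most $8nD$. By Hoeffding's inequality and a union bound, the following both hold with probability at least $1-1/n$:

- each coordinate of $\hat P$ is within $\eta$ of the same coordinate of $P$;
- each of the at most $n!$ tours of $N_0$ has sample average cost within $D/n^3\le Q$ of its expected cost.

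Let $P^*$ be the profile of the star that joins all of $N_0$ to $o$. Apply Proposition 9 to the positive profile

$$P'=(q',h')=\frac{\hat P+\eta P^*}{1+\eta}.$$

The resulting tour has cost at most $W(\hat P)+Q\le2W(P')+Q$. It remains to bound $\Phi(P')$.

We have $h'\ge\max\{h,\eta\}/2$, so all levels of $P'$ are $O(\log n)$. Also $q'\le q+2\eta$ in each coordinate, and the term $2\eta$ contributes $O(n^2\eta D\log n)=O(Q)$ to $\Phi(P')$. What is left is the expected sum, over the arcs of $F_A$, of the length times one plus the level under $P'$.

An arc into $o$ has level 0, so by (8) the redirected arcs contribute $O(Q)$ in expectation. Consider an unbroken arc leaving $u$, and let $\lambda$ be the probability that a sample meets the ball $B(u,\ell_A(u))$ of the original space. If $\lambda\ge2/n$, then by (7) the part of this ball in $N_0$ is met with probability at least $\lambda/2$. If $\lambda<2/n$, then $\sigma_A(u)\ge\log n-1$. In both cases the level is $O(1+\sigma_A(u))$. The near points therefore also cost $O(\Psi)$ in expectation, and we have proved our main result.

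**Theorem 10.** *For every metric and every distribution $\Pi$ over sets containing the depot, a randomized polynomial-time algorithm with only sample access to $\Pi$ computes a master tour $\tau$ with*

$$E_\tau E_A[c(\tau_A)]=O(1+\bar\sigma)\cdot E_A[MST(A)].$$

Since $\bar\sigma\le\log n$, this is never worse than $O(\log n)$. We next show that the correlations between pairs already control the mean surprise. Let $p_v=\Pr[v\in A]$. For $\kappa\ge1$, call $\Pi$ *$\kappa$-correlated* if $\Pr[u,v\in A]\le\kappa\,p_up_v$ for all distinct $u$ and $v$.

**Lemma 11** *If $\Pi$ is $\kappa$-correlated, then $\bar\sigma\le4+\log\kappa$.*

*Proof.* Let $h$ denote the hitting probabilities of $\Pi$, and let $p(B)=\sum_{u\in B}p_u$. The second moment of $|A\cap B|$ is at most $p(B)+\kappa p(B)^2$, so Cauchy–Schwarz gives $h(B)\ge p(B)/(1+\kappa p(B))$. Hence $p(B)\le2h(B)$ whenever $h(B)\le1/(2\kappa)$.

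Fix $v\ne o$ with $p_v>0$, and let $\lambda\le1/(4\kappa)$. If $h(v,\ell_A(v))\le\lambda$, then the largest ball about $v$ with hitting probability at most $\lambda$ contains a second active point. By a union bound,

$$\Pr[\,h(v,\ell_A(v))\le\lambda\mid v\in A\,]\le2\kappa\lambda. \tag{9}$$

Let $t_v$ be the least radius with $h(v,t_v)>1/(4\kappa)$. Taking $\lambda=1/(4\kappa)$ in (9) shows that $E[\ell_A(v)\mid v\in A]\ge t_v/2$.

The surprise exceeds $\log4\kappa$ only when $\ell_A(v)<t_v$. By (9), for $y>0$ it exceeds $\log4\kappa$ by at least $y$ with conditional probability at most $2^{-y}/2$. Integrating over $y$, we get

$$E[\,\ell_A(v)\max\{0,\sigma_A(v)-\log4\kappa\}\mid v\in A\,]\le t_v\le2\,E[\ell_A(v)\mid v\in A].$$

Multiplying by $p_v$ and summing over $v$ gives $\bar\sigma\le\log4\kappa+2$. ∎

**Corollary 12** *For distributions over sets containing the depot, the algorithm of Theorem 10 has the following guarantees relative to re-optimization.*

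1. *$O(\log2\kappa)$, if $\Pi$ is $\kappa$-correlated. This is a constant under pairwise independence or pairwise negative correlation.*
2. *$O(\log(2/p))$, if $p_v\ge p$ for every $v$.*
3. *$O(1+\Delta)$, if the activation indicators of $N-o$ form a Markov random field of maximum weighted degree $\Delta$, as defined in [9].*
4. *$O\big(\sum_i(\omega_iQ_i/Q)\log(2\kappa/\omega_i)\big)$, if $\Pi=\sum_i\omega_i\Pi_i$ is a mixture of $\kappa$-correlated distributions and $Q_i=E_{\Pi_i}[MST(A)]$. If the $Q_i$ are within a constant factor of one another, this is $O(\log2\kappa+H(\omega))$, where $H$ is the entropy.*

*Proof.* Part 1 is Lemma 11. In part 2, every surprise is at most $\log(1/p)$. For part 3, conditioning on other variables of such a field changes the probability that a point is active by a factor of at most $e^{4\Delta}$ (Cai and Oikonomou [18]; see [9, Fact 2.3]). So $\kappa\le e^{4\Delta}$. In part 4, each hitting probability under $\Pi$ is at least $\omega_i$ times the one under $\Pi_i$. Each surprise is thus at most $\log(1/\omega_i)$ larger under $\Pi$ than under $\Pi_i$, and we apply Lemma 11 to each $\Pi_i$. ∎

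### 2.4 Dispensing with the distribution

The function $W$ of Proposition 9 bounds the cost of its tour on all sets at once. We use this to obtain a guarantee for each individual set.

Let $\rho\ge2$ be an integer, and put $\varepsilon=\rho^{-2}$ and $M=MST(N)$. Let $P^N$ be the profile of a minimum spanning tree of $N$. Given any $P=(q,h)\in\mathcal P$, form $P'=(1-\varepsilon)P+\varepsilon P^N$. Every ball has value at least $\varepsilon$ in $P'$, and so

$$\Phi(P')\le(2+2\log\rho)\,(c(q)+\varepsilon M).$$

Apply Proposition 9 to $P'$ repeatedly until $W(P')\le2C\Phi(P')$. This takes at most two trials in expectation. Since $W(P)\le2W(P')$, there is an integer $\alpha=O(\log\rho)$, independent of $P$, such that

$$W(P)-\alpha\,c(q)\le\alpha\varepsilon M. \tag{10}$$

The coefficients of $W$ are formed from distances and scales. Their encoding length is polynomial in that of the metric and $\rho$, whatever the profile $P$. Consider the following system in the variable $P$:

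$$P\in\mathcal P,\qquad W(P)-\alpha\,c(q)\ge2\alpha\varepsilon M\quad\text{for every }W\text{ that the procedure can return}.$$

For any proposed point, we can find a violated constraint: either a constraint of $\mathcal P$, or one supplied by (10). The system is therefore infeasible. The ellipsoid method [19] finds an infeasible subsystem of polynomial size, in expected polynomial time.

Let $W_1,\dots,W_k$ be the functions in this subsystem, and let $\tau^1,\dots,\tau^k$ be their tours. Let $\mathcal P'\supseteq\mathcal P$ be the polytope defined by its other constraints, with all variables in $[0,1]$. The explicit linear program

$$\max\{\,t:\ P\in\mathcal P',\ \ W_i(P)-\alpha\,c(q)\ge t\ \text{ for }i=1,\dots,k\,\}$$

has value less than $2\alpha\varepsilon M$. An optimal dual solution gives weights $\lambda_i\ge0$ with sum 1 such that

$$\sum_i\lambda_iW_i(P)\le\alpha\,c(q)+2\alpha\varepsilon M\qquad\text{for all }P\in\mathcal P.$$

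We output $\tau^i$ with probability $\lambda_i$. For any set $A$, take $P$ to be the profile of its minimum spanning tree. Since $\alpha\varepsilon=O(1/\rho)$, we obtain the following.

**Theorem 13.** *Given a metric, a depot $o$, and an integer $\rho\ge2$, one can compute in expected polynomial time a distribution over master tours such that, for every set $A$ containing $o$,*

$$E_\tau[c(\tau_A)]=O\big(MST(A)\log\rho+MST(N)/\rho\big).$$

*In particular, the expected ratio is $O(\log\rho)$ on every such set with $MST(A)\ge MST(N)/\rho$.*

### 2.5 Tightness

We use the following result of Bhalgat, Chakrabarty, and Khanna [11, Theorem 2 and its proof]. There is a constant $\delta>0$ such that, for infinitely many $m$, the shortest path metric of some rooted, connected, unweighted graph on $m$ vertices has this property: for every distribution over tours, some set $A\supsetneq\{o\}$ has $E[c(\tau_A)]\ge\delta\log m\cdot TSP(A)$.

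By the minimax theorem, there is one distribution over such sets for which every tour has $E_A[c(\tau_A)]\ge\delta\log m\cdot E_A[TSP(A)]$. Modify it by activating all the vertices with probability $1/m$. The whole graph has a tour of length at most $2m$, and each original set has $TSP(A)\ge2$. The cost of re-optimization therefore at most doubles, while the cost of each master tour at most halves. Every vertex is now active with probability at least $1/m$.

Next, take any number of copies of the graph, identify their depots, and activate the copies independently. Both $TSP(A)$ and $MST(A)$ are sums over the copies. A master tour costs at least the sum of the costs of the tours that it induces on the copies. Each copy contributes at least 1 to $MST(A)$, and $m-1$ to $MST(N)$. This gives our last theorem.

**Theorem 14.** *For infinitely many $m$, there are instances with arbitrarily many points in which every master tour costs $\Omega(\log m)$ times re-optimization, although*

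- *every point is active with probability at least $1/m$, so that $\Pi$ is $m$-correlated and $\bar\sigma\le\log m$, and*
- *every possible active set has $MST(A)\ge MST(N)/m$.*

## 3 Conclusions

For instances with a depot, the constant guarantee under independence and the logarithmic guarantee in general are two cases of one bound, in which each edge pays for its own surprise. The construction of Section 2.2 bounds the length of the subtree $T_A$, so Proposition 9 and Theorem 13 also apply when each point must fix a path to the depot in advance, and one pays for the union of the active paths.

Our constants are large, and for independent activation the algorithms of [3, 5] remain much better. We do not obtain a constant ratio for every distribution, and Theorem 14 shows that no comparison with re-optimization can. Two restrictions might be removable. We use the depot in the cut inequality (2), and have not treated instances without one. Also, the tour of Theorem 13 depends on $\rho$. It would be interesting to know whether one random tour can achieve the ratio $O(\log(2\,MST(N)/MST(A)))$ for all sets $A$ simultaneously.
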